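# Inverse Transformed Density Rejection with an Asymptotically Optimal Setup

Claude

*Autonomous unpublished manuscript*

Inverse transformed density rejection samples from a decreasing density with a pole. The inverse density has to be $T_{c_1}$-concave to the left of a point $b$ and the density $T_{c_2}$-concave to its right, where $-1<c_1,c_2\le0$. For $c_1=c_2=c$ the known bound on the rejection constant exceeds $1/(1+c)$. For given $b,c_1,c_2$ we determine how many evaluations of the unnormalized density and its derivative are needed, in the worst case, to guarantee any prescribed rejection constant $\alpha>1$. The answer is explicit and asymptotically exact whenever it tends to infinity, uniformly in $c_1$, $c_2$ and $\alpha$. For fixed $\alpha$ and $c\to-1$, each region costs about $\log(1/(1+c))/\log\alpha$ evaluations. Our setup attains this count, apart from a doubly logarithmic search for the scale of the tail, and never evaluates the inverse density. The matching lower bound holds for hat functions of arbitrary form.

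Key words: random variate generation, black-box algorithm, transformed density rejection, unbounded densities, query complexity

## 1. INTRODUCTION

An automatic rejection algorithm has two costs. Its setup evaluates the density in order to build a hat function, and its generator then needs an expected number of trials per variate, the rejection constant. Since the same code serves a whole class of distributions, one would like bounds on both costs that hold for the entire class. Hörmann et al. [2004] give an account of such algorithms.

Transformed density rejection (TDR) builds hats from tangents and squeezes from chords [Gilks and Wild 1992; Hörmann 1995]. Hörmann et al. [2007] extended it to decreasing densities with a pole by applying it to the inverse density. Their method, inverse transformed density rejection (ITDR), comes with a bound on the rejection constant in terms of a concavity parameter $c>-1$. This bound is larger than $1/(1+c)$, so it says little about heavy poles and tails.

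It is well known that more design points improve the hat. Derflinger and Hörmann [2005] characterize asymptotically optimal design points for a fixed density, and Botts et al. [2013] allow inflection points of the transformed density. Rote [1992] proves quadratic convergence for tangent and chord approximations on a bounded interval. Chewi et al. [2021] count the evaluations needed for a whole class, and show that rejection constant 2 requires $\Theta(\log N)$ of them for monotone distributions on $N$ points. We know of no corresponding result for the densities handled by ITDR.

In this paper we obtain such a result, including its leading constant. The border $b$ and the parameters $c_1,c_2$ are assumed known, and the normalizing constant unknown. Theorem 9 shows that rejection constant $\alpha$ costs $(1+o(1))\,(I(c_1,\alpha)+I(c_2,\alpha))$ evaluations in the worst case, apart from a short search for the scale of the tail. Here $I$ is an explicit integral of order
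$$\frac1{\log\alpha}\,\log\left(1+\sqrt{\frac{\log\alpha}{1+c}}\right),$$
and the $o(1)$ term vanishes whenever the count tends to infinity, however the parameters move. ITDR estimates the concavity parameters under an additional shape condition. We take them as input and do not need that condition.

Several ingredients are borrowed. Geometrically growing cells were used for monotone functions by Birgé [1987] and Chewi et al. [2021], and for concave functions by Magnanti and Stratila [2012]. Comparing the largest and smallest functions consistent with the data is the classical route to lower bounds in quadrature [Kiefer 1957].

Section 2 recalls the known bound and brings pole and tail into a common form. Section 3 develops the setup and proves the upper and lower bounds. Section 4 describes the generator.

## 2. TRANSFORMED DENSITY REJECTION

Let $T_0(x)=\log x$ and $T_c(x)=-x^c$ for $c<0$. A function $f$ is $T_c$-concave if $T_c\circ f$ is concave. For smooth decreasing $f$ put
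$$\mathrm{lc}_f(x)=1-\frac{f''(x)f(x)}{f'(x)^2},\qquad \mathrm{ilc}_f(x)=1+\frac{xf''(x)}{f'(x)} .$$
Then $\mathrm{lc}_f\ge c$ expresses $T_c$-concavity of $f$, and $\mathrm{ilc}_f\ge c$ that of $f^{-1}$. We quote the following bound for comparison only.

**THEOREM 1** [Hörmann et al. 2007, Thm. 7]. *Let $-1<c_1,c_2<0$. Suppose that a monotone density has $\mathrm{ilc}_f\ge c_1$ on the pole region $(0,b)$ and $\mathrm{lc}_f\ge c_2$ on the tail region $(b,\infty)$, and that neither function has a local minimum on its region. Then the rejection constant of ITDR is at most*
$$\max\left((1+c_1)^{1/c_1},\ \frac1{1-(1+c_2)^{-1-1/c_2}}\right).$$

### 2.1 A Common Form for Pole and Tail

Throughout, $-1<c\le0$, $\alpha>1$, and
$$\delta=1+c,\qquad\lambda=\log\alpha,\qquad\varepsilon=\alpha-1 .$$
A *profile* is a continuous, strictly decreasing, integrable function $g$ on $[0,\infty)$ with $g(0)=1$. Put $M(t)=\int_0^tg$, and let $\mu$ be the probability measure with $\mu((t,\infty))=g(t)$. The profile belonging to $T_c$ is $g_c(t)=(1-ct)^{1/c}$, with $g_0(t)=e^{-t}$. It satisfies
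$$g_c'=-g_c^{1-c},\qquad M=(1-g_c^\delta)/\delta,\qquad M(\infty)=1/\delta. \tag{1}$$

Let $\mathcal F=\mathcal F(b,c_1,c_2)$ consist of the positive, continuous, integrable functions $f$ on $(0,\infty)$ that have a negative derivative at every $x\ne b$ and for which
$$\varphi_1(t)=f\big(b\,g_{c_1}(t)\big)\qquad\text{and}\qquad\varphi_2(t)=f^{-1}\big(f(b)\,g_{c_2}(t)\big)-b$$
are concave. By (1), $\varphi_1'$ and $\varphi_2'$ are positive multiples of $-x^{1-c_1}f'(x)$ and $-f(x)^{1-c_2}/f'(x)$ at the corresponding points $x$. For twice differentiable $f$, concavity therefore means exactly that $\mathrm{ilc}_f\ge c_1$ on $(0,b)$ and $\mathrm{lc}_f\ge c_2$ on $(b,\infty)$.

Each region is now described by an increasing concave function $\varphi\ge0$. Define
$$A(\varphi)=\int\varphi\,d\mu=\varphi(0)+\int_0^\infty\varphi'\,dM. \tag{2}$$
The area below $f$ is $A_f=b\,A(\varphi_1)+f(b)A(\varphi_2)$, where each term uses its own profile.

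For design points $0<t_1<\dots<t_n$, let $h$ be the minimum of the tangents to $\varphi$ at these points. Let $s$ interpolate $\varphi$ linearly at $0,t_1,\dots,t_n$ and be constant after $t_n$. Then $s\le\varphi\le h$, and further design points lower $h$ and raise $s$.

In the original coordinates, $h$ is an ITDR hat in the pole region and a TDR hat in the tail region, and $s$ is a squeeze. Their total areas $A_h$ and $A_s$ are formed like $A_f$. If $A_h\le\alpha A_s$, then the rejection constant $A_h/A_f$ is at most $\alpha$. The expected number $(A_h-A_s)/A_f$ of density evaluations per variate is then at most $\alpha-1$.

## 3. A SETUP FOR A PRESCRIBED REJECTION CONSTANT

### 3.1 The Main Idea

We distribute the permitted excess area $\varepsilon A(s)$ over the intervals between design points. Put $t_0=0$ and $t_{n+1}=\infty$. The $k$-th *cell* is the interval from $t_k$ to $t_{k+1}$, and its *gap* is the $\mu$-integral of $h-s$ over it. Let $\sigma_k=\varphi'(t_k)$ and let $\tau_k$ be the slope of $s$ on cell $k$, so that $\tau_0\ge\sigma_1\ge\tau_1\ge\dots\ge\sigma_n\ge\tau_n=0$. Cell $k$ is *covered* if its gap is at most
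$$\varepsilon\big[(\sigma_k-\tau_k)M(t_k)+(\tau_k-\sigma_{k+1})M(t_{k+1})\big]. \tag{3}$$
Here and in (4), the first term is dropped for $k=0$ and the second for $k=n$.

The integral of $|r-t|$ with respect to $\mu(dr)$ over the interval between $t$ and $z$ equals
$$E(t,z)=\int_z^t\big(g(z)-g(r)\big)\,dr,\qquad E(t,\infty)=M(\infty)-M(t).$$
Bound $h$ by the left tangent up to a point $z$ of the cell and by the right tangent after it. This gives
$$\text{gap}\le(\sigma_k-\tau_k)E(t_k,z)+(\tau_k-\sigma_{k+1})E(t_{k+1},z), \tag{4}$$
with equality if the tangents meet at $z$. In the first cell we take $z=0$, and in the last $z=\infty$.

**LEMMA 2.** *The difference $A(h)-\alpha A(s)$ is at most the sum of the gaps of the uncovered cells. The first cell is covered if $g(t_1)\ge1/\alpha$. For $1\le k\le n$, cell $k$ is covered if $M(t_{k+1})\le\alpha M(t_k)$.*

PROOF. We have $s(t)=\varphi(0)+\sum_{k=1}^n(\tau_{k-1}-\tau_k)\min(t,t_k)$. By (2),
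$$A(s)=\varphi(0)+\sum_{k=1}^n(\tau_{k-1}-\tau_k)M(t_k).$$
Hence the nonnegative quantities (3) add up to at most $\varepsilon A(s)$, which proves the first claim. If $g(t_1)\ge1/\alpha$, then $t_1\le\alpha M(t_1)$, so $E(t_1,0)=t_1-M(t_1)\le\varepsilon M(t_1)$. For the last claim, take $z=t_{k+1}$ in (4) and use $E(t_k,t_{k+1})\le M(t_{k+1})-M(t_k)$. □

These conditions do not involve $\varphi$, so they yield design points in closed form.

**THEOREM 3.** *For a profile $g$, define $t_1$ by $g(t_1)=1/\alpha$, put $n=\lceil\log(M(\infty)/M(t_1))/\log\alpha\rceil$, and define $t_2,\dots,t_n$ by $M(t_k)=\alpha^{k-1}M(t_1)$. Then $A(h)\le\alpha A(s)$ for every nonnegative, increasing, differentiable, concave $\varphi$. For $g=g_c$,*
$$n=\left\lceil\frac{-\log\left(1-\alpha^{-(1+c)}\right)}{\log\alpha}\right\rceil. \tag{5}$$

PROOF. By the choice of $n$, the points exist and $M(\infty)\le\alpha M(t_n)$. Lemma 2 shows that all cells are covered, and (5) follows from (1). □

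For example, rejection constant 2 is guaranteed by 8 points per region when $c_1=c_2=-0.99$, and by 21 points when $c_1=c_2=-1+10^{-6}$. The bounds of Theorem 1 for these cases exceed $100$ and $10^6$.

### 3.2 Selecting the Step Length

When $\alpha$ is close to 1, the cells of Theorem 3 are unnecessarily short. From now on $g=g_c$, and we also label points by $u=-\log g(t)$. In this coordinate $M(t)$ becomes $m(u)$, where
$$m(u)=\frac{1-e^{-\delta u}}\delta,\qquad dt=e^{(1-\delta)u}\,du .$$
Thus $t\ge u$, and $u$ is a concave function of $t$. Put
$$\beta(u)=e^{\delta u}m(u)=\frac{e^{\delta u}-1}\delta\ge u,\qquad\omega(v)=e^v-1-v.$$
With both arguments in the new coordinate, $E(u,z)=\int_z^u(e^{v-z}-1)e^{-\delta v}dv$. Therefore
$$e^{-\delta q'}\omega(u-z)\le E(u,z)\le e^{-\delta q}\omega(u-z)\qquad\text{for }u,z\in[q,q']. \tag{6}$$

The right step length is governed by the logarithm of the ratio of Specht [1960],
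$$\kappa(d)=\log\frac{e^d-1}d+\frac d{e^d-1}-1,\qquad\kappa(0)=0 .$$

**LEMMA 4.** *(a) The function $\kappa$ is increasing and strictly convex. Its inverse $D$ is concave, $D(1)<3$, and $D(B)\ge\max(\sqrt{8B},B)$. Moreover, $D(B)\sim\sqrt{8B}$ as $B\to0$ and $D(B)\sim B$ as $B\to\infty$.*

*(b) The point $v=\log((e^d-1)/d)\in(0,d)$ satisfies $\omega(-v)=\omega(d-v)=\kappa(d)$. If $p$ is the mean of the density proportional to $e^r$ on $[0,d]$, then for all $z$*
$$p\,\omega(-z)+(d-p)\,\omega(d-z)\ge d\,\kappa(d).$$

PROOF. With $y=d/2$ we have $\kappa(d)=\log(\sinh y/y)+(y\coth y-1)$. Both summands are even and vanish at 0. Their second derivatives $y^{-2}-\sinh^{-2}y$ and $2(y\coth y-1)/\sinh^2y$ are positive. The summands are bounded by their leading Taylor terms $y^2/6$ and $y^2/3$. Also $\kappa(d)/d$ increases to 1, and $\kappa(3)>1$. This proves (a).

The identities in (b) follow by substitution. Since $d-p=1-d/(e^d-1)$, the left side of the inequality has derivative $d-e^{-z}(e^d-1)$. It is therefore minimal at $z=v$. □

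We can now define the count
$$I=I(c,\alpha)=\int_0^\infty\frac{du}{D(\lambda\beta(u))}=\int_0^\infty\frac{dB}{(\lambda+\delta B)\,D(B)}. \tag{7}$$

**LEMMA 5.** *(a) We have $I\sim\pi/\sqrt{8\delta\lambda}$ as $\lambda/\delta\to0$, and $I\sim\log(\lambda/\delta)/\lambda$ as $\lambda/\delta\to\infty$. The ratio of $I$ to $\log(1+\sqrt{\lambda/\delta})/\lambda$ lies between positive absolute constants.*

*(b) As $\lambda\to0$, uniformly in $\delta$, we have $\lambda^{-1/2}=O(I)$ and $\log(1/\lambda)\log(1/(\lambda\delta))=o(I)$.*

*(c) For $\lambda_0,\theta>0$ there is a constant $C$ such that $|I-\log(1/\delta)/\lambda|\le\theta I+C$ whenever $\lambda\ge\lambda_0$.*

PROOF. With $r=\lambda/\delta$, the product $\lambda I=\int_0^\infty dB/((1+B/r)D(B))$ is a positive, continuous, increasing function of $r$. Substituting $B=ry$ and using dominated convergence gives $\lambda I\sim\pi\sqrt{r/8}$ as $r\to0$.

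For $r\to\infty$, split the integral at a large fixed $B_0$. The first part is bounded. In the second, $D(B)/B$ is close to 1 and $\int_{B_0}^\infty dB/((1+B/r)B)=\log(1+r/B_0)$. This gives both limits in (a), and continuity gives the last assertion.

By (a) and $r\ge\lambda$, both $\lambda^{-1/2}$ and $\max(0,\log r)/\lambda$ are $O(I)$ for $\lambda\le1$. Since $\log(1/(\lambda\delta))=2\log(1/\lambda)+\log r$, (b) follows.

For large $r$, (c) follows from (a) because $|\log\lambda|/\lambda$ is bounded on $[\lambda_0,\infty)$. For bounded $r$, both $I$ and $\log(1/\delta)/\lambda$ are bounded. □

**LEMMA 6.** *(a) A cell $[u,u+d]$ with $u>0$ and $d\le D(\lambda\beta(u))$ is covered.*

*(b) Let $\lambda\le1$, $0\le\eta<1$ and $\lambda\le u_1<\dots<u_n$. Suppose that $\alpha m(u_k)<1/\delta$ and $u_{k+1}-u_k\ge(1-\eta)D(\lambda\beta(u_k))$ for all $k<n$. Then*
$$n\le\frac I{1-\eta}+3+\log\frac1{\lambda\delta}.$$

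PROOF. (a) Take $z=u+v$ with $v$ from Lemma 4(b). By (6), both values of $E$ in (4) are at most $e^{-\delta u}\kappa(d)\le\lambda m(u)\le\varepsilon m(u)$.

(b) Assume $n\ge3$ and put $d_k=D(\lambda\beta(u_k))$. The interval $[u_k,u_{k+1}]$ contributes at least
$$(1-\eta)\frac{d_k}{d_{k+1}}\ge(1-\eta)\left(1-\log\frac{d_{k+1}}{d_k}\right)$$
to the first integral in (7). Summing over $k\le n-2$ gives $n-2\le I/(1-\eta)+\log(d_{n-1}/d_1)$. We have $d_1\ge\sqrt8\,\lambda$. The inequality $\alpha m(u_{n-1})<1/\delta$ means $\beta(u_{n-1})<1/(\varepsilon\delta)$, so $d_{n-1}\le D(1/\delta)\le3/\delta$. □

### 3.3 Selecting the Design Points

The setup has three tuning constants: $\eta,\lambda_0\in(0,1/2)$ and a number $j\ge1$ of bisections. They are fixed in the proof of Theorem 9. We use a *coarse rule* if $\lambda>\lambda_0$ and a *fine rule* otherwise.

#### 3.3.1 The pole region

A design point $t$ costs one evaluation of $(f,f')$, at $x=b\,g(t)$.

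The coarse rule takes the points of Theorem 3. Since $1-e^{-\delta\lambda}\ge\delta(1-e^{-\lambda_0})$, their number is at most $\log(1/\delta)/\lambda$ plus a constant depending on $\lambda_0$.

The fine rule starts at $u_1=\lambda$ and sets $u_{k+1}=u_k+D(\lambda\beta(u_k))$ until $\alpha m(u_k)\ge1/\delta$. Lemma 6(b) with $\eta=0$ bounds the number of points. Under either rule, Lemmas 2 and 6(a) show that all cells are covered.

#### 3.3.2 The tail region

Here we cannot prescribe $t$. An evaluation at $b+x$ yields the design point $t=\varphi^{-1}(x)=g^{-1}(f(b+x)/f(b))$ and the slope $\varphi'(t)$. Solving an equation for every design point would spoil the count. We therefore predict each point from the preceding tangent, and search only when the prediction fails.

Let $\ell$ be the tangent at the current design point $t$, with slope $\sigma$. To *aim at* $r\ge t$ means to evaluate at $b+\ell(r)$. This yields the point $\hat r=\varphi^{-1}(\ell(r))\ge r$. Note that $\hat t=t$. If $[\hat r_1,\hat r_2]$ is a cell with chord slope $\tau$, then
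$$\text{gap}\le\sigma\big(M(r_2)-M(r_1)\big)-\tau\big(M(\hat r_2)-M(\hat r_1)\big). \tag{8}$$
Indeed, $h=s$ at both ends, so integration by parts turns the gap into $\int(h'-s')\,dM$. Since $h\le\ell$,
$$\int_{\hat r_1}^{\hat r_2}h'\,dM=\int_{\ell(r_1)}^{\ell(r_2)}g(h^{-1}(x))\,dx\le\int_{\ell(r_1)}^{\ell(r_2)}g(\ell^{-1}(x))\,dx=\sigma\big(M(r_2)-M(r_1)\big).$$

*Start.* Let $K=K(f)$ be the least nonnegative integer with
$$f(b+2^Kb)\le f(b)/e,$$
and put $R=2^Kb$. Doubling and then bisecting the exponent finds $K$ with at most $2\log_2(K+2)+3$ evaluations [cf. Bentley and Yao 1976]. Next bisect $[0,R]$ $j$ times, maintaining $u<\min(\lambda,1)$ at the left end and $u\ge\min(\lambda,1)$ at the right end. Keep the two final ends as design points, omitting the left one if it is 0. The right one becomes the current point.

*Coarse rule.* While the current point $t$ has $\alpha M(t)<M(\infty)$, aim at the point $r$ with $M(r)=\alpha M(t)$. Keep $\hat r$ and make it the current point.

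*Fine rule.* While $\alpha M(t)<M(\infty)$ and $\sigma M(\infty)>2^{-j}R$, do the following. Let $u$ be the coordinate of $t$, and let $t'$ be the point with coordinate $u+D(\lambda\beta(u))$. Aim at $r=t+(1-\eta)(t'-t)$.

- If $\hat r\le t'$, keep $\hat r$ and make it the current point.
- Otherwise the step is a *failure*. Bisect $[t,r]$ $j$ times, always aiming at the point that halves the increment of $M$. This gives $r_1<r_2$ with $\hat r_1\le t'<\hat r_2$ and $M(r_2)-M(r_1)\le2^{-j}(M(t')-M(t))$. Keep $\hat r_1$ and $\hat r_2$, and make $\hat r_2$ the current point.

**LEMMA 7.** *The gaps of the uncovered tail cells add up to at most $C_0\,2^{-j}\eta^{-1}A_f/f(b)$, where $C_0$ is an absolute constant. After $K$ is found, the coarse rule uses at most $j+\log(e/(\delta\lambda_0))/\lambda$ evaluations, and the fine rule at most*
$$\frac I{1-\eta}+3+\log\frac1{\lambda\delta}+j\left(2+\frac1\eta\log\frac{2^j}{\lambda\delta}\right). \tag{9}$$

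PROOF. By the definition of $K$, we have $A_f/f(b)\ge b+A(\varphi)\ge R/(2e)$. The cell to the left of the starting bracket, if present, is covered by Lemma 2. On the bracket, $h$ and $s$ lie between the two end values of $\varphi$, so its gap is at most $2^{-j}R$. The last cell is either covered or has gap at most $\sigma M(\infty)\le2^{-j}R$.

For a coarse step, (8) with $r_1=t$ and $r_2=r$ bounds the gap by $(\sigma-\tau)(M(r)-M(t))=\varepsilon(\sigma-\tau)M(t)$. The cell is thus covered. Each step multiplies $M(t)$ by at least $\alpha$, and initially $M(t)\ge m(\lambda_0)\ge\lambda_0/e$. This gives the count.

Under the fine rule, Lemma 6(a) covers all remaining cells except the brackets $[\hat r_1,\hat r_2]$ of failures. At a failure,
$$\varphi(t')<\varphi(\hat r)=\varphi(t)+(1-\eta)\sigma(t'-t).$$
By concavity, the slope $\sigma^+$ at the next current point satisfies $\sigma^+\le\varphi'(t')<(1-\eta)\sigma$. Since $D$ is concave and $\beta(u)\ge\lambda$,
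$$M(t')-M(t)\le M(t)\frac{D(\lambda\beta(u))}{\beta(u)}\le M(t)\frac{D(\lambda^2)}\lambda\le C_1M(t),$$
where $C_1$ is absolute by Lemma 4(a). By (8), the gap of the bracket is at most $C_12^{-j}\eta^{-1}(\sigma-\sigma^+)M(t)$.

The functions $(\sigma-\sigma^+)\mathbf 1_{[0,t]}$, summed over all failures, do not exceed $\varphi'$. Hence $\sum(\sigma-\sigma^+)M(t)\le A(\varphi)$ by (2), and the bound on the gaps follows.

Because $u$ is concave in $t$, every fine step advances $u$ by at least $(1-\eta)D(\lambda\beta(u))$. Lemma 6(b) therefore bounds the number of steps. The slope at the first current point is at most $\varphi(t)/t\le R/\lambda$, and the rule stops once the slope is at most $2^{-j}R\delta$. So there are at most $1+\eta^{-1}\log(2^j/(\lambda\delta))$ failures. Each failure, like the start, costs $j$ further evaluations. This proves (9). □

### 3.4 Densities That Need Many Design Points

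In this subsection $h$ also includes the tangent at $t=0$.

**LEMMA 8.** *For every $\theta\in(0,1)$ there is a constant $C$ with the following property. For all $c$ and $\alpha$ there is a continuously differentiable concave $\varphi$ on $[0,\infty)$, with $\varphi(0)=0$, $\inf\varphi'>0$ and $\varepsilon A(\varphi)\le C(1+I)$, such that every choice of $n\ge0$ design points gives*
$$A(h)-\alpha A(s)\ge(1-\theta)I-n-C. \tag{10}$$

PROOF. We specify $\varphi$ by its slope $w(u)=\varphi'(t)$, so that $A(\varphi)=\int w\,dm$. We may add design points, as this can only decrease the left side of (10). The thresholds $\lambda_1$ and $\delta_1$ below depend only on $\theta$.

*Case 1: $\lambda\le\lambda_1$.* Choose $\eta>0$ with $e^{-2\eta}\ge1-\theta/2$. Define $q_i$ by $\beta(q_i)=e^{i\eta}\beta(\lambda)$, and let $J$ be the first index with $\beta(q_J)\ge1/(\lambda\delta)$. Then $J\le1+2\eta^{-1}\log(1/(\lambda\delta))$.

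Call $[q_{i-1},q_i]$, $1\le i\le J$, the $i$-th block, and let $\Delta_i$ be its length. Since $(\log\beta)'\ge\delta$, we have $\delta\Delta_i\le\eta$. The part of (7) outside the blocks is at most
$$\int_0^\lambda\frac{du}{\sqrt{8\lambda u}}+\int_{1/\delta}^\infty\frac{dB}{\delta B^2}\le2 .$$
Put
$$d_i=D\big(e^\eta\varepsilon\beta(q_i)\big),\qquad\rho_i=\frac{e^{\eta+\delta q_i}}{d_i^2\,\kappa'(d_i)} .$$
On block $i$, concavity of $D$ gives $1\le d_i/D(\lambda\beta(u))\le e^{2\eta}\varepsilon/\lambda$. Therefore
$$e^{-2\eta}\frac\lambda\varepsilon\,(I-2)\le\sum_i\frac{\Delta_i}{d_i}\le I. \tag{11}$$

Let $w$ be continuous, constant before $q_0$, of derivative $-\rho_i$ on block $i$, and equal to $\delta/\varepsilon$ after $q_J$. Integration by parts and $\kappa(d)\le d\kappa'(d)$ yield
$$\varepsilon A(\varphi)\le1+\varepsilon\sum_i\rho_i\Delta_i\,m(q_i)=1+\sum_i\frac{\Delta_i\,\kappa(d_i)}{d_i^2\kappa'(d_i)}\le1+I. \tag{12}$$

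Add $q_0,\dots,q_J$ to the design. The blocks then contain at most $n+J$ cells. Consider a cell $[a,a+d]$ in block $i$. Its chord slope $\tau$ is the mean of $w$ under the weight $e^ue^{-\delta u}du$, and $e^{-\delta u}$ varies by a factor of at most $e^\eta$. With $p$ as in Lemma 4(b), it follows that
$$w(a)-\tau\ge e^{-\eta}\rho_i\,p,\qquad\tau-w(a+d)\ge e^{-\eta}\rho_i\,(d-p).$$
By the equality case of (4), by (6) and by Lemma 4(b), the gap is at least
$$\rho_ie^{-\eta-\delta q_i}\,d\,\kappa(d)=\frac{d\,\kappa(d)}{d_i^2\kappa'(d_i)}.$$
Convexity gives
$$d\big(\kappa(d)-\kappa(d_i)\big)\ge d\,\kappa'(d_i)(d-d_i)\ge d_i\,\kappa'(d_i)(d-d_i).$$
Using $A(s)\le A(\varphi)$ and (12), and summing over the cells in the blocks, we obtain
$$A(h)-\alpha A(s)\ge A(h)-A(s)-\varepsilon A(\varphi)\ge-1+\sum_{\text{cells}}\left(\frac d{d_i}-1\right)\ge\sum_i\frac{\Delta_i}{d_i}-n-J-1 .$$
As $\lambda\to0$, we have $\lambda/\varepsilon\to1$, and $J=o(I)$ by Lemma 5(b). So (11) gives (10) if $\lambda_1$ is small enough.

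*Case 2: $\lambda>\lambda_1$ and $\delta\le\delta_1$.* Put $\nu=\theta\lambda_1/2$ and $y_*=\lambda+\nu$. For a new constant $\eta\in(0,\nu/2]$, consider the convex function
$$G(y)=e^{y-2\eta}-1-\alpha e^\eta(1-e^{-y}).$$
We have $G'(y_*)=\alpha e^{\nu-2\eta}-e^{\eta-\nu}\ge\varepsilon$. As $\eta\to0$, the quotient $G(y_*)/\alpha$ tends, uniformly in $\lambda$, to $(e^\nu-1)(1-e^{-y_*})\ge(e^\nu-1)(1-e^{-\lambda_1})$. Fix $\eta$ so that $G(y_*)\ge0$ for all $\lambda>\lambda_1$. Then
$$G(y)\ge G'(y_*)(y-y_*)\qquad\text{for all }y. \tag{13}$$

Let $L=\log(1/\delta)$ and $w=\min(1/L^2,1/m)$. We take $\delta_1\le e^{-2}$ small enough for $L^2<1/\delta$ and for the estimates below. Add the design point at which $m=L^2$. The range to its left contributes 1 to each of $A(h)=\int h'\,dM$ and $A(s)=\int s'\,dM$. For a cell $[a,a']$ to its right, put $y=\log(m(a')/m(a))$. We claim that, over this cell,
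$$\int s'\,dM\le e^\eta(1-e^{-y}),\qquad\int h'\,dM\ge e^{y-2\eta}-1. \tag{14}$$
For the unbounded cell the two integrals are $0$ and $e^y-1$, so assume $a'<\infty$.

On the cell, $(\log m)'\le L^{-2}$, and hence $w(u)\le w(a')e^{(a'-u)/L^2}$. Under the normalized measure $dt$, the variable $a'-u$ is exponential with rate $1-\delta\ge1/2$, conditioned to be at most $a'-a$. The chord slope is thus at most $w(a')/(1-2L^{-2})\le e^\eta w(a')$. This gives the first inequality.

The second is trivial for $y\le2\eta$. Otherwise choose $r\in(a,a')$ with $m(r)=e^{-\eta}m(a')$, and let $z$ be the coordinate at which the two tangents meet. Then
$$\big(w(a)-w(a')\big)\big(t(z)-t(a)\big)=\int_{t(a)}^{t(a')}\big(\varphi'-w(a')\big)\,dt\ge\big(w(r)-w(a')\big)\big(t(r)-t(a)\big).$$
Here $w(a)-w(a')\le1$ and $w(r)-w(a')=(e^\eta-1)w(a')\ge\eta\delta$. Since $e^{(1-\delta)u}=1+(1-\delta)t(u)$, we get $e^{(1-\delta)z}\ge\eta\delta\,e^{(1-\delta)r}$, and so $z\ge r-2\log(1/(\eta\delta))$. As $m'\le1$ and $m(r)\ge L^2$, for small $\delta_1$
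$$m(z)\ge m(r)-2L-2\log(1/\eta)\ge e^{-\eta}m(r)=e^{-2\eta}m(a').$$
Thus $\int h'\,dM\ge w(a)(m(z)-m(a))\ge e^{y-2\eta}-1$, which proves (14).

There are at most $n+1$ such cells, and their values of $y$ add up to $L-2\log L$. By (13) and (14),
$$A(h)-\alpha A(s)\ge-\varepsilon+G'(y_*)\big(L-2\log L-(n+1)y_*\big).$$
Now divide $\varphi$ by $G'(y_*)y_*\ge\varepsilon\lambda$. The right side becomes at least
$$\frac{L-2\log L}{(1+\theta/2)\lambda}-n-1-\frac1{\lambda_1}.$$
For small $\delta_1$, Lemma 5(c) gives (10). Before the division $A(\varphi)=1+L-2\log L\le L$, so afterwards $\varepsilon A(\varphi)\le L/\lambda\le C(1+I)$.

*Case 3: $\lambda>\lambda_1$ and $\delta>\delta_1$.* Now $I$ is bounded. The function $\varphi(t)=\delta t/\alpha$ has $\alpha A(\varphi)=1$ and satisfies all requirements once $C$ is large enough. □

### 3.5 Performance Bounds

A *setup* is a procedure that knows $b,c_1,c_2,\alpha$, evaluates $(f,f')$ at finitely many adaptively chosen points, and returns a measurable function $H$. At $b$ it may obtain both one-sided derivatives. It *guarantees* $\alpha$ if $H\ge f$ and $\int H\le\alpha A_f$ for every $f\in\mathcal F$. A randomized setup must meet this requirement for every outcome of its random choices. This is a continuous version of the model of Chewi et al. [2021].

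**THEOREM 9.** *For every $\theta\in(0,1)$ there is a constant $C_\theta$ such that the following holds for all $b>0$, $c_1,c_2\in(-1,0]$ and $\alpha>1$, with*
$$N=I(c_1,\alpha)+I(c_2,\alpha).$$

*(a) There is a setup that, for every $f\in\mathcal F(b,c_1,c_2)$, uses at most*
$$(1+\theta)N+2\log_2(K(f)+2)+C_\theta$$
*evaluations and returns a hat and a squeeze as in Section 2.1 with $A_h/A_f\le A_h/A_s\le\alpha$.*

*(b) There is an unbounded $f\in\mathcal F(b,c_1,c_2)$ with $K(f)\le C_\theta\log(2+N)$ on which every setup that guarantees $\alpha$ uses at least*
$$(1-\theta)N-C_\theta$$
*evaluations.*

PROOF. (a) Choose $\eta\in(0,1/2)$ with $(1+3\eta)(1+\eta)\le1+\theta$. In the setup of Section 3.3, let $j$ be the least positive integer with $C_02^{-j}/\eta\le\eta\min(\lambda,1)/2$. Lemmas 2 and 7 give
$$A_h\le\alpha A_s+\tfrac12\eta\min(\lambda,1)\,A_h,$$
and hence $A_h\le\alpha^{1+\eta}A_s$.

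As $\lambda\to0$ we have $j=O(\log(1/\lambda))$. By Lemma 5(b), Lemma 6(b) and (9), we can choose $\lambda_0$, depending only on $\eta$, so that the fine rule uses at most $(1+3\eta)I$ evaluations in each region. For $\lambda>\lambda_0$ the number $j$ is bounded. By Lemma 5(c), the coarse rule then uses at most $(1+\eta)I+C$ evaluations in each region, with $C$ depending only on $\eta$. To these we add the evaluation at $b$ and the search for $K$.

Finally, run this setup with $\alpha^{1/(1+\eta)}$ in place of $\alpha$. By (7) and the concavity of $D$, this increases $I$ by a factor of at most $1+\eta$.

(b) By scaling, assume $b=1$. Let $\psi_1,\psi_2$ be the functions of Lemma 8 for $c_1,c_2$. Define $f$ by
$$f(1)=1/\alpha,\qquad\varphi_1=1/\alpha+\psi_1,\qquad\varphi_2=\alpha\psi_2 .$$
Then $f\in\mathcal F$, and $f$ is unbounded because $\inf\psi_1'>0$. From $\varphi_2(t)g_{c_2}(t)\le A(\varphi_2)$ we get $2^K\le\max(1,2e\alpha A(\psi_2))$. Lemma 8 gives $A(\psi_2)\le C(1+N)/\varepsilon$, and Lemma 5(b) gives $\alpha/\varepsilon\le1+1/\lambda=O((1+N)^2)$. The bound on $K(f)$ follows.

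Fix the random choices of a setup that guarantees $\alpha$. Suppose that it evaluates $f$ at $n$ points other than $b$ and returns $H$. Use these as design points, together with the tangents at $t=0$. Adding (10) for the two regions gives
$$A_h-\alpha A_s\ge(1-\theta)N-n-2C-1, \tag{15}$$
where the last term accounts for the constant $1/\alpha$ in $\varphi_1$.

The setup returns the same $H$ for every member of $\mathcal F$ with the same values and derivatives at these points and at $b$. The corners of $h$ do not lie at design points, since $h\ge\varphi$ touches the differentiable function $\varphi$ there. Rounding the corners gives such members with areas tending to $A_h$. Thus $\int H\ge A_h$.

There are also such members with areas tending to $A_s$. Consider a bounded cell with end slopes $\sigma>\sigma'$ and chord slope $\tau$. For small $\zeta>0$, replace $\varphi'$ by the function that falls linearly from $\sigma$ to $\tau$ on an initial piece of length $\zeta/(\sigma-\tau)$, stays at $\tau$, and falls linearly to $\sigma'$ on a final piece of length $\zeta/(\tau-\sigma')$. Its integral is unchanged. On the unbounded cell, let the slope fall to the constant $\zeta$ within length $\zeta$. Letting $\zeta\to0$ gives $\int H\le\alpha A_s$.

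The left side of (15) is therefore at most 0, which proves (b). □

By Lemma 5, a region costs about $\log(1/(1+c))/\log\alpha$ evaluations when $\alpha$ is fixed and $c\to-1$. It costs about $\pi/\sqrt{8(1+c)\log\alpha}$ when $\log\alpha$ is much smaller than $1+c$. The integral (7) gives the exact leading term throughout the transition between these regimes.

Part (b) is a worst-case statement about $\mathcal F$. Subclasses, such as that defined by the additional condition of Theorem 1, may admit cheaper setups.

## 4. IMPLEMENTATION

### 4.1 The Algorithm

In each region, let $h$ follow its $k$-th tangent on $[z_{k-1},z_k]$, with $z_0=0$ and $z_n=\infty$. By (2), the set $\{(v,y):0<v<1,\ 0<y\le h(g^{-1}(v))\}$ consists of a rectangle of area $h(0)$ and $n$ strips of areas $\sigma_k(M(z_k)-M(z_{k-1}))$.

*Setup:*

1. Select the design points by Section 3.3, with the constants from the proof of Theorem 9(a).
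2. Compute the areas of all pieces, multiplied by $b$ in the pole region and by $f(b)$ in the tail region.

*Generator:*

3. Draw a piece with probability proportional to its area.
4. For a rectangle, draw $V$ uniformly on $(0,1)$ and $W$ uniformly on $(0,h(0))$. For strip $k$, draw $U$ uniformly on $(M(z_{k-1}),M(z_k))$, put $t=M^{-1}(U)$ and $W=h(t)$, and draw $V$ uniformly on $(0,g(t))$.
5. Put $(X,Y)=(bV,W)$ in the pole region and $(X,Y)=(b+W,f(b)V)$ in the tail region.
6. Return $X$ if $W\le s(g^{-1}(V))$ or, failing that, if $Y\le f(X)$. Otherwise go to Step 3.

The point $(X,Y)$ is uniform below the hat, so the output has density $f/A_f$. By (1), the inverses $M^{-1}$ and $g^{-1}$ are elementary.

If $b$ solves $bf'(b)+f(b)=0$, which is the first candidate for the border in ITDR, then $\varphi_2(t)\le bt$. Since $t\le e-1$ at $u=1$, we then have $K(f)\le1$.

### 4.2 Super-Heavy Poles and Tails

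Hörmann et al. [2007] observe that their setup does not terminate for poles or tails of order $1/(x\log^2x)$. Theorem 3 holds for every profile, in particular for
$$g(t)=\frac e{(e+t)\log^2(e+t)},\qquad M(t)=e\left(1-\frac1{\log(e+t)}\right).$$
If $\varphi_1$ and $\varphi_2$, formed with this profile, are concave, then finitely many design points give any rejection constant $\alpha>1$. The choice $\varphi_1(t)=1+t$, $\varphi_2(t)=t$ yields a pole and a tail of exactly the order mentioned. We make no optimality claim for this profile.

### 4.3 Numerical Issues

Our results assume exact real arithmetic, and we report no timings. For $c$ close to $-1$, the design points can leave the floating point range. An implementation for this case should work with $\log x$ and $\log f$.

## 5. CONCLUSIONS

For the class $\mathcal F(b,c_1,c_2)$ with known parameters, every rejection constant $\alpha>1$ can be guaranteed from evaluations of the density and its derivative alone. Apart from the search for the scale of the tail, the worst-case number of evaluations is asymptotic to $I(c_1,\alpha)+I(c_2,\alpha)$ whenever this sum tends to infinity. No other form of hat lowers this leading term. For fixed $\alpha$ the cost grows only logarithmically in $1/(1+c)$, so cautious choices of the concavity parameters are inexpensive.

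## REFERENCES

Bentley, J. L. and Yao, A. C. 1976. An almost optimal algorithm for unbounded searching. *Inform. Process. Lett. 5*, 82–87.

Birgé, L. 1987. On the risk of histograms for estimating decreasing densities. *Ann. Statist. 15*, 1013–1022.

Botts, C., Hörmann, W., and Leydold, J. 2013. Transformed density rejection with inflection points. *Statist. Comput. 23*, 251–260.

Chewi, S., Gerber, P., Lu, C., Le Gouic, T., and Rigollet, P. 2021. Rejection sampling from shape-constrained distributions in sublinear time. arXiv:2105.14166.

Derflinger, G. and Hörmann, W. 2005. Asymptotically optimal design points for rejection algorithms. *Comm. Statist. Simulation Comput. 34*, 879–893.

Gilks, W. R. and Wild, P. 1992. Adaptive rejection sampling for Gibbs sampling. *Appl. Statist. 41*, 337–348.

Hörmann, W. 1995. A rejection technique for sampling from T-concave distributions. *ACM Trans. Math. Software 21*, 182–193.

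Hörmann, W., Leydold, J., and Derflinger, G. 2004. *Automatic Nonuniform Random Variate Generation*. Springer, Berlin.

Hörmann, W., Leydold, J., and Derflinger, G. 2007. Inverse transformed density rejection for unbounded monotone densities. *ACM Trans. Model. Comput. Simul. 17*, 4, Article 18.

Kiefer, J. 1957. Optimum sequential search and approximation methods under minimum regularity assumptions. *J. Soc. Indust. Appl. Math. 5*, 105–136.

Magnanti, T. L. and Stratila, D. 2012. Separable concave optimization approximately equals piecewise-linear optimization. arXiv:1201.3148.

Rote, G. 1992. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing 48*, 337–361.

Specht, W. 1960. Zur Theorie der elementaren Mittel. *Math. Z. 74*, 91–98.
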